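# The Downlink Cost of Federated Linear Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a wireless server must broadcast to $M$ devices that share a $d$-dimensional linear bandit with arbitrary decision sets for $T$ rounds. Over-the-air computation (AirComp) schemes economize on the uplink and treat this broadcast as free. We make the uplink free and limit the downlink to $B$ bits in total. For $B\le d^2$, the minimax regret is $\tilde\Theta\big(Md\sqrt{T/\min\{M,1+B/d\}}\big)$, so every $d$ bits are worth one more collaborating device. A logarithmic factor above $d^2$, all $M$ devices are pooled, however large $M$ is. For large networks and $\ln(1+MT)\le d$, we determine this threshold up to a constant factor: it is $\Theta(d^2\log T)$ bits. Earlier lower bounds on the bits that a device receives were linear in $d$. The same proof shows that an AirComp uplink needs $\Omega(d^2)$ channel uses, even if the downlink is unlimited.

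## I. Introduction

In a contextual linear bandit, a learner repeatedly chooses a feature vector from a changing decision set and receives a noisy linear reward [2]. If $M$ devices learn the same parameter separately, their total regret is about $Md\sqrt T$. If they pool their observations, it is about $d\sqrt{MT}$. Federated bandit learning seeks the pooled rate with little communication.

For arbitrary decision sets, the protocols of [3]–[5] synchronize Gram matrices, and their bounds on each device's download are at least cubic in $d$. Sketching reduces this cost, but the regret then depends on a spectral tail [6]. Li and Wang [5] point out that the optimal trade-off between regret and communication is unknown. More is known for structured decision sets. Salgia and Zhao [7] reach the pooled rate on the unit ball with $O(d\log(MT))$ downlink bits. Amani et al. [8] use $\tilde O(d)$ numbers per device when contexts follow a known distribution. The lower bounds in both papers are linear in $d$. Ruan et al. [9] give a lower bound for adversarial contexts, but it counts policy switches rather than bits.

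Wireless channels have been studied in parallel. There are lower bounds for over-the-air estimation [10] and for bandits over a Gaussian channel [11], and convergence results for learning over a noisy downlink [12]. Our starting point is the scheme of Wang, Jiang, Liu, Wang and Shi [1], which aggregates Gram matrices and reward vectors by AirComp. Each synchronization occupies a block of $K=(d^2+3d)/2$ channel uses, after which the server broadcasts $K$ real numbers without error. Their theorem calls for order $d\log T$ synchronizations, and hence order $d^3\log T$ numbers in each direction.

This raises the question of how much of the broadcast is needed. With a perfect uplink, the server can solve the regression itself and announce the answer in $\tilde O(d)$ bits. The quadratic lower bounds known for distributed linear algebra [13], [14] rely on no party holding all the data, so they do not rule out a near-linear downlink. We show that a quadratic downlink is nevertheless required. Our contributions are as follows.

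- We prove a regret lower bound for every downlink budget. It holds even if the server sees all observations and the decision sets are fixed in advance. To our knowledge, it is the first lower bound for this problem that is superlinear in $d$.
- We give two protocols that match it up to logarithmic factors, one on each side of the threshold. The second reaches the pooled rate with $O(d^2\log T+d\log^2T)$ bits.
- We deduce that, in large networks, no AirComp scheme reaches the pooled rate with less than a constant fraction of one block of [1] over the whole horizon.

*Notations:* $[k]=\{1,\dots,k\}$, $\|x\|_A^2=x^{\mathsf T}Ax$, and $\odot$ is the entrywise product. Entropy $H$, mutual information $I$ and $\log$ are in base 2. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\ell=\ln(1+MT)$ and $\Gamma=d\ell$.

## II. System Model

### A. Federated Linear Bandits

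In round $t\in[T]$, device $i\in[M]$ sees a decision set $\mathcal D_{i,t}\subset\mathbb R^d$. It plays $x_{i,t}\in\mathcal D_{i,t}$ and receives $y_{i,t}=\langle x_{i,t},\theta^*\rangle+\eta_{i,t}$. The sets may depend on $\theta^*$ and on the past. The group regret is

$$\mathcal R(T)=\sum_{i,t}\Big(\max_{x\in\mathcal D_{i,t}}\langle x,\theta^*\rangle-\langle x_{i,t},\theta^*\rangle\Big).$$

### B. Communication Model

After round $t$, the server knows all sets, actions and rewards so far. It broadcasts a message $\pi_t$, possibly empty, which every device receives without error. A device acts on its own observations, the earlier broadcasts and random seeds, which may be shared.

### C. Two Broadcast Protocols

Our protocols need from the uplink only the noise-free versions of the sums aggregated in [1]:

$$S_t=\sum_{i,\ \tau\le t}x_{i,\tau}x_{i,\tau}^{\mathsf T},\qquad g_t=\sum_{i,\ \tau\le t}y_{i,\tau}x_{i,\tau}.$$

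The first protocol broadcasts estimates and no matrices. A device then cannot tell how accurate an estimate is on its own contexts. We therefore use a quadratic exploration bonus, as in reward-biased estimation [15], which needs no confidence radius.

**Algorithm 1 (periodic estimates, parameter $k$).** Let $\lambda=\sqrt{T/k}$. Each device starts with $A_i=\mathbf I_d$ and $\theta_i=0$. In round $t$:

1. Device $i$ plays $x\in\arg\max_{x\in\mathcal D_{i,t}}\langle x,\theta_i\rangle+\lambda\|x\|^2_{A_i^{-1}}$ and observes $y$.
2. It sets $A_i\leftarrow A_i+xx^{\mathsf T}$, and then $\theta_i\leftarrow\theta_i+A_i^{-1}x\,(y-\langle x,\theta_i\rangle)$.
3. If $t<T$ is a multiple of $\lceil T/k\rceil$, the server forms $V=M\mathbf I_d+S_t$ and projects $V^{-1}g_t$ onto the unit ball in the $V$-norm. It rounds each coordinate to the nearest multiple of $(d(1+T))^{-1/2}$ and broadcasts the result. Every device overwrites $\theta_i$ with it and keeps $A_i$.

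The second protocol maintains a public confidence ellipsoid through coarse rank-one corrections. Put $V_t=\mathbf I_d+S_t$, $\hat\theta_t=V_t^{-1}g_t$ and $\rho=25(1+\sqrt{3\Gamma})$. Define a positive definite matrix $\hat Q_t$ on $\mathbb R^d\times\mathbb R$ by

$$\|(\theta,w)\|^2_{\hat Q_t}=\|\theta-w\hat\theta_t\|^2_{V_t}+\rho^2w^2. \tag{1}$$

Fix a $1/4$-net of the unit sphere of $\mathbb R^{d+1}$ with at most $9^{d+1}$ points.

**Algorithm 2 (rank-one corrections).** Everyone starts with $W=\hat Q_0$. In round $t$:

1. Device $i$ maximizes $\langle x,\theta\rangle$ jointly over $x\in\mathcal D_{i,t}$ and $\theta\in\mathcal C=\{\theta:\|(\theta,1)\|_W\le2\rho\}$, and plays the maximizing $x$. It plays arbitrarily if $\mathcal C$ is empty.
2. The server computes $\hat A=W^{1/2}\hat Q_t^{-1}W^{1/2}$.
   - If $\lambda_{\max}(\hat A)>3$, it takes $\alpha=-1/2$ and a net point $z$ within $1/4$ of a top unit eigenvector.
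   - Otherwise, if $\lambda_{\min}(\hat A)<1/5$, it takes $\alpha=1$ and a net point $z$ within $1/4$ of a bottom unit eigenvector.
   - Otherwise the round ends.
3. The server broadcasts $(\alpha,z)$, everyone sets $W\leftarrow W^{1/2}(\mathbf I+\alpha zz^{\mathsf T})W^{1/2}$, and step 2 is repeated.

The server stops broadcasting for good after $J=\lceil4(1+\Gamma)\rceil$ corrections.

## III. Theoretical Regret Analysis

This section states the assumptions and then the bounds. All proofs are in the Appendix.

### A. Preliminaries

**Assumption 1.** The decision sets are nonempty compact subsets of the unit ball, and $\|\theta^*\|\le1$.

**Assumption 2.** Given the past and the actions of round $t$, the noises $\eta_{1,t},\dots,\eta_{M,t}$ are independent, centered and 1-sub-Gaussian.

**Assumption 3.** $d\ge3$ and $T\ge\max\{M,(4d)^4\}$.

Our lower bounds use rewards in $\{-1,1\}$, so they also apply under the bounded-reward assumption of [1].

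**Definition 1.** A protocol *uses $B$ bits* if, for each value of its random seeds, the transcript $\Pi=(\pi_1,\dots,\pi_T)$ has at most $2^B$ possible values. Information carried by the timing of messages is thus counted.

**Definition 2.** $\mathcal R^*(B)$ is the infimum, over protocols that use $B$ bits, of the worst-case expected regret under Assumptions 1 and 2.

### B. Regret Analysis

**Theorem 1 (trade-off).** *Let Assumption 3 hold, and put $\kappa=\min\{M,\,d,\,1+B/d\}$.*

*(i) For every $B\ge0$,*
$$\mathcal R^*(B)\ge c\Big(d\sqrt{MT}+2^{-CB/d^2}\,Md\sqrt{T/\kappa}\Big).$$

*(ii) For every $B\ge0$, Algorithm 1 with a suitable $k$ gives $\mathcal R^*(B)\le C\ell^{3/2}Md\sqrt{T/\kappa}$.*

*(iii) For $B\ge Cd\ell(d+\ell)$, Algorithm 2 gives $\mathcal R^*(B)\le C_0\,\ell d\sqrt{MT}$, where $C_0$ is an absolute constant.*

For large networks, the budget in (iii) is optimal, including its logarithm.

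**Theorem 2 (threshold).** *Fix $\varepsilon\in(0,1)$ and $C_1\ge C_0$. Let Assumption 3 hold, with $\ell\le d$, $d\ell^2\le M^{1-\varepsilon}$, and $M$ sufficiently large in terms of $\varepsilon$ and $C_1$. Then*

$$c\,\varepsilon\,d^2\log T\ \le\ \inf\big\{B:\mathcal R^*(B)\le C_1\ell d\sqrt{MT}\big\}\ \le\ C\,d^2\log T .$$

Both lower bounds come from one family of instances, which does not need Assumption 3.

**Proposition 1.** *Let $k\le M$ and $m$ be positive integers with $3mk\le d$ and $T\ge m^2k^4$. There is a random environment, whose decision sets have at most $2^m$ actions and are fixed before round one, on which every protocol using $B$ bits has*

$$\mathbb E\,\mathcal R(T)\ge\frac{Mm\sqrt{kT}}{51}\Big(2^{-27-4B/(mk^2)}-\frac{k^2}{T^2}\Big). \tag{2}$$

The same bounds hold when the bottleneck is the uplink of [1]. Let the downlink be unlimited, and let the server observe only $N$ channel outputs of the form $\sum_ih_{i,t}z_i+\mathcal{CN}(0,\sigma_n^2)$. The inputs $z_i$ and the rounds in which slots occur may be chosen by any causal rule. With each output, the server also learns its round and up to $b$ further bits, such as a quantized denoising factor. The fading is known to everyone, is independent of the environment, and satisfies $\mathbb E|h_{i,t}|^2\le1$. Each device always spends total energy at most $NP_0$, and $\mathrm{SNR}=P_0/\sigma_n^2$.

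**Corollary 1 (AirComp).** *Every such scheme obeys the lower bounds of Theorems 1 and 2 with*

$$B=N\big[b+\log(1+T)+\log(1+M^2T\,\mathrm{SNR})\big].$$

*In particular, suppose $b=O(\log T)$ and $\mathrm{SNR}\le T^{O(1)}$. In the setting of Theorem 2, regret $C_1\ell d\sqrt{MT}$ then requires $N=\Omega(\varepsilon d^2)$ channel uses.*

**Remark 1.** The hard instance has $k$ phases and about $2k$ items. Each item has $k$ attributes, a price and an identity feature.

- After phase $j$, attribute $j$ of every item rises by a random amount, and the price compensates. Whether the price must move depends on a coordinate of $\theta^*$ that nothing has revealed so far.
- A server that knew $\theta^*$ in advance would need only $O(d\log T)$ bits. The actual server does not know the next coordinate. We show that any broadcast that helps a device evaluate an item now must also help to recover the item's next increment from its next state. The increments are independent, so the cost is paid again for every item in every phase.

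## IV. Impacts of Key Parameters

We read the effects of the parameters directly from the theorems. The constants are not optimized, so the statements concern orders of growth.

*Budget.* Define the effective number of pooled devices by $\mathcal R^*(B)=Md\sqrt{T/M_{\rm eff}}$. Theorem 1 determines it within a factor $O(\ell^3)$ in the following ranges.

| Downlink budget | $M_{\rm eff}$ | Regret, up to logarithms |
|---|---|---|
| $B\le d$ | $1$ | $Md\sqrt T$ |
| $d\le B\le d^2$ | $\min\{M,B/d\}$ | $d\sqrt{MT}+Md^{3/2}\sqrt{T/B}$ |
| $B\ge Cd\ell(d+\ell)$ | $M$ | $d\sqrt{MT}$ |

*Number of devices.* The pooled rate costs $\tilde\Theta(d\min\{M,d\})$ bits. For $M\gg d$, a polylogarithmic increase of the budget moves $M_{\rm eff}$ from about $d$ to about $M$. On the fixed unit ball, $\tilde O(d)$ bits already suffice [7], so the extra factor is due to the changing decision sets.

*Number of actions.* Take $m=1$ and $k=\lfloor d/3\rfloor$ in (2). For $M\ge d$ and $T\ge Cd^4$, any protocol using $d^2$ bits has regret $\Omega(M\sqrt{dT})$ with only two actions per round. Silent devices achieve $\tilde O(M\sqrt{dT})$ on such instances [16]. With two actions, the first $d^2$ bits therefore gain at most a polylogarithmic factor.

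## V. Conclusion

With arbitrary decision sets, the benefit of collaboration grows linearly in the downlink budget and becomes complete at about $d^2$ bits. In the regime of Theorem 2, and with an ideal uplink, the order $d^3\log T$ real numbers broadcast in [1] can be replaced by $\Theta(d^2\log T)$ bits and no fewer. Our upper bounds assume noise-free sums, so Corollary 1 is a lower bound only. We leave open the full trade-off when both links are limited, and the factor $\ell^{3/2}$ below the threshold.

## Appendix A. Proof of Proposition 1

### 1) The instance

Let $n=\lfloor T/k\rfloor\ge m^2k^3$, $\Delta=1/(9\sqrt n)$ and $\mathcal N=\{0,\dots,n-1\}$. We work with integer matrices that have rows $0,\dots,k$ and $m$ columns. Let $E_j(\xi)$ be the matrix with row $j$ equal to $\xi$ and all other rows zero. For $v\in\{0,1\}^m$, define the linear map

$$U_j^v(\xi)=E_j(\xi)-E_0(v\odot\xi).$$

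Draw the following independently and uniformly, for phases $j\in[k]$ and items $p\in[2k-1]$:

- weights $v_j\in\{0,1\}^m$;
- initial states $X_{p,0}\in\mathcal N^{(k+1)\times m}$;
- increments $\xi_{p,j}\in\mathcal N^m$ and labels $s_{p,j}\in\mathcal N^m$.

Set

$$X_{p,j}=X_{p,j-1}+U_j^{v_j}(\xi_{p,j}),\qquad Y_{p,j}=X_{p,j-1}+E_0(s_{p,j}).$$

A superscript $r\in[m]$ selects a column or an entry. Let $w_r=(1,v_1^r,\dots,v_k^r)$ and $o_{p,r}=\langle w_r,X_{p,0}^r\rangle\in[0,2kn]$. Column $r$ of $U_j^{v_j}(\xi)$ is orthogonal to $w_r$, so $\langle w_r,Y^r_{p,j}\rangle=o_{p,r}+s^r_{p,j}$.

Form $\lfloor M/k\rfloor$ teams of $k$ devices and $k$ phases of $n$ rounds. Leftover devices and rounds get the set $\{0\}$. In phase $j$, member $i\in[k]$ of each team holds item $p=i+j-1$. We call these $k^2$ pairs $(p,j)$ *cells*.

For round $\tau\in[n]$ of cell $(p,j)$, define vectors in $\mathbb R^{k+1}\times\mathbb R^{2k-1}$ by

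$$\phi_r=\big(Y_{p,j}^r-(\tau-\tfrac12)e_0,\ kn\,e_p\big),\qquad \psi_r=\Big(w_r,\ -\tfrac1{kn}(o_{p',r})_{p'\in[2k-1]}\Big),$$

where $e_0$ and $e_p$ are basis vectors of the two factors. The decision set and the parameter, padded with zeros to dimension $d$, are

$$\Big\{\frac{(a^1\phi_1,\dots,a^m\phi_m)}{3kn\sqrt m}:a\in\{0,1\}^m\Big\},\qquad\theta^*=3k\sqrt m\,\Delta\,(\psi_1,\dots,\psi_m).$$

We have $\|\phi_r\|^2\le4k^2n^2+4kn^2+k^2n^2\le9k^2n^2$ and $\|\psi_r\|^2\le k+1+4(2k-1)\le9k$. Hence all actions lie in the unit ball, and $\|\theta^*\|\le mk^{3/2}/\sqrt n\le1$. The choice $a$ has mean reward

$$\mu=\frac\Delta n\sum_ra^r\big(s_{p,j}^r-\tau+\tfrac12\big),\qquad|\mu|\le m\Delta\le\tfrac19. \tag{3}$$

Each device has, in each round, an independent reward seed that is uniform on $[0,1]$. Its reward is $1$ if the seed is at most $(1+\mu)/2$, and $-1$ otherwise.

Let $\mathcal E$ collect all the random variables above, and fix the protocol's own seeds. We use only three properties of the protocol:

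- $\Pi$ is generated causally.
- Devices act on their own observations and the earlier part of $\Pi$.
- $I(\mathcal E;\Pi)\le B$.

### 2) An entropy inequality

For independent discrete $X,A,A'$ in an abelian group, the Kaimanovich–Vershik inequality [17] states that

$$H(X+A+A')-H(X)\le[H(X+A)-H(X)]+[H(X+A')-H(X)]. \tag{4}$$

It is a rearrangement of the data-processing inequality $I(A;X+A+A')\le I(A;X+A)$.

**Lemma 1.** *Let $X$ be a finitely supported random integer matrix, let $s\in\mathcal N^m$, and let $P$ be any random variable, with arbitrary dependence among the three. Let $\xi$ be uniform on $\mathcal N^m$ and independent of $(X,s,P)$. Fix $j$, and put $\gamma(v)=H(X+U_j^v(\xi)\mid P)-H(X\mid P)$. Then for every $v\in\{0,1\}^m$, with $\bar v=\mathbf 1-v$,*

$$H(X+E_0(s)\mid P)-H(X\mid P)\le\gamma(v)+\gamma(\bar v)+2m.$$

*Proof.* Put $\delta=(\mathbf 1-2v)\odot s$, so that $E_0(s)=U_j^v(\delta)-U_j^{\bar v}(\delta)$. Let $\xi'$ be another independent copy of $\xi$. Divide with remainder:

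$$\xi+\delta=\zeta+n\chi,\qquad\xi'-\delta=\zeta'+n\chi',\qquad\zeta,\zeta'\in\mathcal N^m.$$

Given $(X,s,P)$, the pair $(\zeta,\zeta')$ is uniform, so it is independent of $(X,s,P)$. The sign of each entry of $\delta$ is fixed by $v$, so each entry of $\chi$ and $\chi'$ takes at most two values. Adding independent variables cannot decrease entropy. Therefore

$$\begin{aligned}H(X+E_0(s)\mid P)&\le H\big(X+U_j^v(\xi+\delta)+U_j^{\bar v}(\xi'-\delta)\mid P\big)\\&\le H\big(X+U_j^v(\zeta)+U_j^{\bar v}(\zeta')\mid P\big)+2m.\end{aligned}$$

Now apply (4) conditionally on $P$. ∎

### 3) Information about the labels

Fix a team. Let $Z_p=(X_{p,0},\xi_{p,\cdot},s_{p,\cdot})$. Let $u_p$ be the reward seeds used by team members while they hold item $p$; there is at most one per round. Put

$$G_p=(v_1,\dots,v_k,Z_{<p},u_{<p}),\qquad I_p=I(Z_p,u_p;\Pi\mid G_p).$$

By the chain rule, $\sum_pI_p\le B$.

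Let $\Pi_j$ be the transcript through phase $j$. Put $O_{p,j}=(Y_{p,j},\Pi_j,G_p)$, and let $\mathbf y_{p,j}$ be the $n$ rewards of cell $(p,j)$. The holder of this cell has previously held only items smaller than $p$. Its earlier observations are therefore functions of $(G_p,\Pi_j)$. Each of its choices in the cell is a function of $O_{p,j}$ and the earlier entries of $\mathbf y_{p,j}$.

**Lemma 2.** $\displaystyle\sum_{\text{cells}}I(s_{p,j};O_{p,j},\mathbf y_{p,j})\le2B+11mk^2.$

*Proof.* Fix an item $p$ and drop it from the subscripts. Write $\xi$ and $s$ for the full lists of its increments and labels.

*Step 1: one decision set.* Let $P_j=(\Pi_j,v_{<j},Z_{<p},u_{<p})$. No decision set in phases $1,\dots,j$ depends on $(v_{\ge j},\xi_j)$, and by (3) neither does any reward. So this pair is independent of $(P_j,X_{j-1},s_j)$. Since $(Y_j,s_j)$ and $(X_{j-1},s_j)$ determine each other,

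$$I(s_j;O_j)=I(s_j;Y_j,P_j)=I(s_j;X_{j-1},P_j)+H(Y_j\mid P_j)-H(X_{j-1}\mid P_j).$$

Apply Lemma 1 to $(X_{j-1},s_j,P_j)$ and average over $v$. By the same independence, the averages of $\gamma(v)$ and $\gamma(\bar v)$ both equal $I(\xi_j;X_j,P_j,v_j)$. Hence

$$I(s_j;O_j)\le I(s_j;X_{j-1},P_j)+2I(\xi_j;X_j,P_j,v_j)+2m. \tag{5}$$

*Step 2: summing over phases.* The label $s_j$ is independent of $(X_0,\xi,s_{<j},G)$, and these variables together with $\Pi$ determine $(X_{j-1},P_j)$. Thus

$$\sum_jI(s_j;X_{j-1},P_j)\le\sum_{j=1}^kI(s_j;\Pi\mid X_0,\xi,s_{<j},G)=I(s;\Pi\mid X_0,\xi,G). \tag{6}$$

Next, $X_j$ is determined by $(X_k,\xi_{>j},G)$, and $\xi_j$ is independent of $\xi_{>j}$. The chain rule in reverse order gives

$$\sum_jI(\xi_j;X_j,P_j,v_j)\le\sum_{j=1}^kI(\xi_j;X_k,\Pi,G\mid\xi_{>j})=I(\xi;X_k\mid G)+I(\xi;\Pi\mid X_k,G).$$

Entries in row $0$ of $X_k$ take at most $(k+1)n$ values, and the other entries take at most $2n$. So

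$$I(\xi;X_k\mid G)=H(X_k\mid G)-H(X_0)\le m\big(k+\log(k+1)\big)\le2mk.$$

Given $G$, the pairs $(X_k,\xi)$ and $(X_0,\xi)$ determine each other. We obtain

$$\sum_jI(\xi_j;X_j,P_j,v_j)\le2mk+I(X_0,\xi;\Pi\mid G). \tag{7}$$

*Step 3: the rewards.* Consider one cell, with choices $a_\tau$, means $\mu_\tau$ and rewards $y_\tau$. Let $h_\tau$ be the expected binary entropy of $(1+\mu_\tau)/2$. For $z\in[0,1]^m$, put

$$\mu_\tau(z)=\Delta\sum_ra_\tau^r\big(z^r-(\tau-\tfrac12)/n\big).$$

The losses $-\ln\frac{1+y_\tau\mu_\tau(z)}2$ are convex in $z$. Their gradients have norm at most $\frac98\Delta\sqrt m$, and the domain has diameter $\sqrt m$.

On every sequence of $n$ convex losses, projected online gradient descent [18] with a tuned constant step has regret at most the gradient bound times the diameter times $\sqrt n$. Here this is $m/8$ nats, which is less than $m$ bits. The iterates define a distribution for $y_\tau$ that depends only on $(O_j,y_{<\tau})$. Entropy is at most cross-entropy, so comparison with $z=s_j/n$ yields

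$$H(\mathbf y_j\mid O_j)\le\sum_\tau h_\tau+m.$$

For the other direction, let $u^\tau$ be the seed of round $\tau$ of the cell, and let $\Pi^-$ be the transcript before that round. Let $F_\tau$ consist of $G$, $Z$ and all earlier seeds of this item. The pair $(\Pi^-,F_\tau)$ determines $\mu_\tau$ and is independent of $u^\tau$. The pair $(\Pi,F_\tau)$ determines $(y_{<\tau},O_j,s_j)$. Hence

$$H(y_\tau\mid y_{<\tau},O_j,s_j)\ge H(y_\tau\mid\Pi,F_\tau)=h_\tau-I(y_\tau;\Pi\mid\Pi^-,F_\tau)\ge h_\tau-I(u^\tau;\Pi\mid F_\tau).$$

Subtract, and sum over the $\nu_p$ cells of the item:

$$\sum_jI(s_j;\mathbf y_j\mid O_j)\le m\nu_p+I(u;\Pi\mid Z,G). \tag{8}$$

*Step 4: the total.* The three terms involving $\Pi$ on the right of (6), (7) and (8) add up to $I_p$. By (5), item $p$ therefore contributes at most $2I_p+4mk+3m\nu_p$. There are fewer than $2k$ items, and $\sum_p\nu_p=k^2$. ∎

### 4) From information to regret

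In a cell, let $\hat s=\sum_\tau a_\tau$, which is a function of $(O_{p,j},\mathbf y_{p,j})$. Measure rewards in units of $\Delta/n$. By (3), the optimal total in coordinate $r$ is $(s^r)^2/2$. Selecting that coordinate in $\hat s^r$ rounds earns at most $s^r\hat s^r-(\hat s^r)^2/2$. The regret of the cell is thus at least $\frac{\Delta}{2n}\|s-\hat s\|^2$.

Let $D$ be the average of $\mathbb E(s^r-\hat s^r)^2$ over all cells and coordinates. Any integer variable $\omega$ satisfies $H(\omega)\le\frac12\log\big(2\pi e(\mathbb E\omega^2+\frac1{12})\big)$, as one sees by adding uniform noise and using the Gaussian maximum-entropy bound. Also $H(s\mid O_{p,j},\mathbf y_{p,j})\le\sum_rH(s^r-\hat s^r)$. Lemma 2, concavity and $2\pi e<32$ now give

$$\log n-\frac{2B}{mk^2}-11\le\frac12\log\Big(32\big(D+\tfrac1{12}\big)\Big).$$

The expected regret of the team is therefore at least

$$\frac{\Delta}{2n}mk^2D\ge\frac{mk^2\sqrt n}{18}\Big(2^{-27-4B/(mk^2)}-\frac1{12n^2}\Big).$$

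There are at least $M/(2k)$ teams, and $n\ge T/(2k)$. This gives (2) whenever its right side is positive, and otherwise (2) is trivial. ∎

## Appendix B. Proof of Theorem 1

### Part (i)

A single device with horizon $MT$ and no communication can simulate any federated protocol by playing the $M$ roles in turn. Apply Proposition 1 to this device, with $B=0$, $k=1$ and $m=\lfloor d/3\rfloor$. Since $T\ge2^{14}$, we get

$$\mathcal R^*(B)\ge cd\sqrt{MT}\quad\text{for every }B. \tag{9}$$

Now let $k=\min\{M,\lfloor d/3\rfloor,1+\lfloor B/d\rfloor\}\le\kappa$ and $m=\lfloor d/(3k)\rfloor\ge d/(6k)$. If $k=M$, then $\kappa=M$ and (9) suffices. Otherwise, using $\lfloor d/3\rfloor\ge d/5$,

$$\frac B{mk^2}\le\frac{6B}{dk}\le6+\frac{30B}{d^2}.$$

By Assumption 3, the term subtracted in (2) is at most $d\sqrt{MT}$. Hence

$$\mathcal R^*(B)+d\sqrt{MT}\ge c\,2^{-120B/d^2}Md\sqrt{T/\kappa}.$$

Combining this with (9) proves (i).

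### Part (ii)

Run Algorithm 1 with $k\le\min\{M,d\}$. For a device in state $(A,\theta)$, write $e=\|\theta-\theta^*\|_A$ and $w(x)=\|x\|_{A^{-1}}^2\le1$. Every $x$ satisfies $|\langle x,\theta-\theta^*\rangle|\le\lambda w(x)+e^2/(4\lambda)$. Apply this to the optimal action and to the played action $x$. The selection rule then bounds the instantaneous regret by

$$2\lambda w(x)+\frac{e^2}{2\lambda}. \tag{10}$$

The update multiplies $\det A$ by $1+w(x)$, and $w\le2\ln(1+w)$ on $[0,1]$. So the values $w(x)$ of one device sum to at most $2\Gamma$.

The updated state $(A',\theta')$ satisfies $A'(\theta'-\theta^*)=A(\theta-\theta^*)+\eta x$. The noise is conditionally centered with variance at most one, and $A'\succeq A$. Therefore

$$\mathbb E\,e'^2\le\mathbb E\,e^2+\mathbb E\|x\|^2_{A'^{-1}}\le\mathbb E\,e^2+\mathbb E\ln\frac{\det A'}{\det A}. \tag{11}$$

Applying (11) to all samples in order, starting from $(M\mathbf I_d,0)$, gives $\mathbb E\|V^{-1}g_t-\theta^*\|_V^2\le M+\Gamma$. Projection does not increase this error, and the rounding error has squared $V$-norm at most $M/4$. Since $V=\sum_iA_i$, we have

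$$\sum_i\mathbb E\,e_i^2\le3M+2\Gamma$$

after every broadcast. The same bound holds initially.

Each determinant increment in (11) affects at most $\lceil T/k\rceil$ rounds before the next broadcast or the end. Using $k\le M$ and $k\le\Gamma$,

$$\sum_{i,t}\mathbb E\,e_{i,t}^2\le T(3M+2\Gamma)+\lceil T/k\rceil M\Gamma\le7MT\Gamma/k.$$

By (10), the expected regret is at most $4\lambda M\Gamma+7MT\Gamma/(2\lambda k)\le8M\Gamma\sqrt{T/k}$.

There are at most $k-1$ broadcasts, at fixed times, each of at most $Cd\ell$ bits. The choice $k=\min\{M,d,1+\lfloor B/(Cd\ell)\rfloor\}\ge c\kappa/\ell$ proves (ii).

### Part (iii)

A correction is described by its round, $\alpha$ and $z$. There are at most $(1+2T\cdot9^{d+1})^J$ transcripts, so Algorithm 2 uses $O(d\ell(d+\ell))$ bits.

By the self-normalized bound [2, Theorem 2], with probability at least $1-1/(MT)$, all $t$ satisfy

$$\|\hat\theta_t-\theta^*\|_{V_t}\le1+\sqrt{\ln\det V_t+2\ln(MT)}\le\rho/25.$$

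We work on this event. Its complement adds at most 2 to the expected regret.

Define $Q_t$ by (1) with $\theta^*$ in place of $\hat\theta_t$. The two norms differ by at most $\rho|w|/25$, so $0.9\,Q_t\preceq\hat Q_t\preceq1.1\,Q_t$. The matrices $Q_t$ are nondecreasing, and $\det Q_t=\rho^2\det V_t$.

*Number of corrections.* We use the potential of Byrd and Nocedal [19],

$$\Phi=\operatorname{tr}(Q_t^{-1}W)-\ln\det(Q_t^{-1}W)-(d+1)\ge0.$$

Initially $\Phi=\|\theta^*\|^2/\rho^2\le1$. When $Q_t$ grows, the trace term does not increase. The growth of $Q_t$ therefore raises $\Phi$ by at most $\ln\det V_T\le\Gamma$ in total.

Let $A=W^{1/2}Q_t^{-1}W^{1/2}$, so that $0.9\hat A\preceq A\preceq1.1\hat A$. A correction changes $\Phi$ by $\alpha z^{\mathsf T}Az-\ln(1+\alpha)$. The component of $z$ orthogonal to the chosen eigenvector has norm at most $1/4$.

- If $\alpha=-1/2$, then $z^{\mathsf T}Az\ge0.9\cdot3\cdot\frac{15}{16}>2.5$.
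- If $\alpha=1$, then $z^{\mathsf T}Az\le1.1\big(\frac15+\frac3{16}\big)<0.43$.

In both cases $\Phi$ falls by more than $1/4$. The cap $J$ is therefore never reached.

*Regret.* Every round consequently ends with $\hat Q_t/5\preceq W\preceq3\hat Q_t$, which implies $Q_t/6\preceq W\preceq4Q_t$. Since $\|(\theta^*,1)\|_{Q_t}=\rho$, we have $\theta^*\in\mathcal C$. Every $\theta\in\mathcal C$ satisfies $\|\theta-\theta^*\|_{V_t}\le5\rho$. By optimism, the regret of device $i$ in round $t$ is at most $5\rho\|x_{i,t}\|_{V_{t-1}^{-1}}$.

At most $\Gamma/\ln2$ rounds have $\det V_t>2\det V_{t-1}$, and each costs at most $2M$. In the other rounds, the eigenvalues of $V_{t-1}^{-1}(V_t-V_{t-1})$ lie in $[0,1]$, so

$$\sum_i\|x_{i,t}\|^2_{V_{t-1}^{-1}}\le2\ln\frac{\det V_t}{\det V_{t-1}}.$$

By Cauchy–Schwarz, the expected regret is at most $5\rho\sqrt{2\Gamma MT}+3M\Gamma+2$. Since $M\le T$, this is at most $C_0\Gamma\sqrt{MT}$. ∎

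## Appendix C. Proof of Theorem 2

The upper bound is Theorem 1(iii). For the lower bound, suppose $\mathcal R^*(B)\le C_1\ell d\sqrt{MT}$. By hypothesis, $\ell\sqrt{d/M}\le M^{-\varepsilon/2}$.

If $T<M^{40}$, Theorem 1(i) gives $2^{-CB/d^2}\le CC_1M^{-\varepsilon/2}$. For large $M$, this yields $B\ge c\varepsilon d^2\log M$, which suffices.

If $T\ge M^{40}$, we repeat the instance at several scales in the same coordinates. Scales are reused in a similar way in [9].

*Construction.* Put $L=\lfloor\log T/(40\log M)\rfloor$, $\Lambda=M^5$, $m=1$ and $k=\lfloor(d-1)/3\rfloor$. Then $1\le L\le M$ and $d/5\le k\le M$. Take $L$ independent copies of the instance of Appendix A, each of horizon $\lfloor T/L\rfloor$, and play them as consecutive stages. Their parameters satisfy $\|\theta_q\|\le k^{3/2}/\sqrt n\le M^3/\sqrt T$. Define

$$\vartheta_q=\sum_{q'\le q}\Lambda^{L+1-q'}\theta_{q'},\qquad\theta^*=(\vartheta_L,\tfrac12).$$

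Since $\Lambda^L\le T^{1/8}$, every $\vartheta_q$ has norm at most $1/2$. In stage $q$, replace each action $x$ by

$$\big(\bar x,\,-2\langle\bar x,\vartheta_{q-1}\rangle\big),\qquad\bar x=\Lambda^{q-L-1}x.$$

This vector lies in the unit ball. Its mean reward is $\langle x,\theta_q\rangle+\sum_{q'>q}\Lambda^{q-q'}\langle x,\theta_{q'}\rangle$, and the last sum has absolute value at most $2M^{-2}T^{-1/2}$.

*An ideal process.* Drop that last sum from all mean rewards. Given the earlier stages, stage $q$ is then the instance of Appendix A, up to a known relabeling of the actions. Its randomness $\mathcal E_q$ is independent of the earlier stages. Writing $\Pi^{(q)}$ for its transcript,

$$\sum_qI(\mathcal E_q;\Pi^{(q)}\mid\mathcal E_{<q},\Pi^{(<q)})=\sum_qI(\mathcal E_q;\Pi^{(\le q)}\mid\mathcal E_{<q})\le I(\mathcal E;\Pi)\le B.$$

The right side of (2) is convex in $B$. Applying it conditionally to each stage, the expected ideal regret is at least

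$$cM\sqrt{LkT}\,\big(2^{-4B/(Lk^2)}-C/M\big). \tag{12}$$

*The true process.* All mean rewards lie in $[-1/2,1/2]$. By the chain rule, the relative entropy between the two processes is $O(MT\cdot M^{-4}T^{-1})$. By Pinsker's inequality, their total variation distance is $O(M^{-3/2})$. The ideal regret never exceeds $MT\Delta\le M\sqrt{LkT}$. Along any fixed trajectory, the true and ideal regrets differ by at most $4\sqrt T/M$. So (12) also holds for the true process, with a larger $C$.

Comparing (12) with the assumed regret gives $2^{-4B/(Lk^2)}\le CC_1M^{-\varepsilon/2}$. For large $M$, it follows that $B\ge c\varepsilon Lk^2\log M$, which is of order $\varepsilon d^2\log T$. ∎

## Appendix D. Proof of Corollary 1

Condition on the fading and on the protocol's seeds. Let $\Pi$ now list the rounds, side bits and channel outputs that the server receives. Every broadcast is a function of the part of $\Pi$ received so far. Appendices A–C therefore apply once $I(\mathcal E;\Pi)$ is bounded.

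The round and side bits of each slot contribute at most $b+\log(1+T)$. Put $h_*^2=\max_t\sum_i|h_{i,t}|^2$, so that $\mathbb E\,h_*^2\le MT$. By Cauchy–Schwarz, the received signal energy over all slots is at most $h_*^2MNP_0$. The chain rule, the Gaussian maximum-entropy bound and concavity show that the outputs contribute at most $N\log(1+h_*^2M\,\mathrm{SNR})$.

By Jensen's inequality, the average of $I(\mathcal E;\Pi)$ over the fading and the seeds is at most the stated $B$. The bounds (2) and (12) are convex in $B$, so they hold after this averaging. The bound (9) holds for every protocol. ∎
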